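# Flow Matching Reinforcement Learning Prunes Local Optima: An Exact Law for the Number of SDE Steps

Claude

*Autonomous unpublished manuscript*

Flow matching reinforcement learning (RL) trains a chain of $K$ Gaussian steps, although the last step alone can represent an optimal policy. We show that the other steps remove local optima. We study exact statewise policy updates with no KL penalty and no concavity. For scalar actions and any positive noise schedule, each additional step halves the number of peaks faced by trust-region training, so $\lceil\log_2M\rceil+1$ steps handle a reward with $M$ peaks. At small noise we identify exactly which peaks survive trust-region or natural policy gradient training: those left after $K-1$ rounds of deleting every peak that has a higher neighbor. The same peaks survive under ODE deployment, including after training from scratch. Hence $K$ steps solve every nondegenerate reward with $2^{K-1}$ peaks, and can lose almost all the reward when there is one more. With coordinatewise noise, logarithmically many steps per coordinate suffice in every dimension.

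## 1 Introduction

A flow policy generates an action by integrating a velocity field. To train it by policy gradient, recent methods replace the ODE by an SDE and treat each Euler–Maruyama step as a decision (Liu et al., 2025; Zhang et al., 2025). Su et al. (2026) organize these methods around an *inner* Markov decision process (MDP) with $K$ Gaussian steps. They motivate the noise by exploration and use $K=4$ for control. Their theory transfers an assumed SDE improvement to the ODE when the flow-matching error is small. Training from scratch is left open.

The role of the $K$ steps is puzzling. For an exact model in continuous time, the SDE and the ODE have the same action law, so the noise produces no new actions. The extra steps do not raise the optimal reward either, because the last step can ignore its input and aim at the best action. We therefore ask:

> *Which rewards can a chain of $K$ noisy steps optimize that a single Gaussian step cannot?*

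The answer comes from a simple mechanism. Training sends the last step to a local maximum, which turns the preceding value function into a staircase with one plateau per peak. The noise of the preceding step smooths this staircase, so that step climbs from plateau to plateau. Two adjacent plateaus cannot both be peaks. At most half of them, rounded up, therefore trap that step, and the process repeats along the chain.

**Contributions.** We prove three results.

- **Halving at Every Noise Level.** For scalar actions, trust-region training of all steps at once terminates, and each step halves the peak count. The resulting global guarantee needs no coverage assumption (Theorem 4.1).
- **Exact Law for SDE Training and ODE Deployment.** At small noise, we determine the limiting support of the trained policy under both samplers (Theorem 4.2). This gives the necessary and sufficient number of steps for each nondegenerate reward, and the exact worst case (Corollary 4.3).
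- **Vector Actions and Control.** Coordinatewise noise extends the logarithmic bound to $\mathbb R^d$ (Theorem 4.4). Restarts extend it to the composite MDP (Corollary 4.5).

**Related Works.** Table 1 lists the closest guarantees. Appendix A discusses them and credits the classical tools used here.

**Organization.** Section 2 recalls the inner MDP. Section 3 defines the updates and the pruning rule. Section 4 states the results, and Section 5 discusses their limits. Appendices B–D contain the proofs.

*Table 1: Conditions behind existing guarantees. The first four rows are not restricted to scalar actions.*

| Work | Key condition | Conclusion |
|---|---|---|
| Bhandari and Russo (2024) | No suboptimal stationary point in the one-step problem | Global optimum |
| Zhou and Lu (2023) | Strongly concave Hamiltonian, continuous time | Global optimum |
| Han et al. (2024) | KL penalty makes each step strongly concave | Regularized optimum |
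| Su et al. (2026) | SDE improvement, small flow-matching error | Approximate ODE improvement |
| This work | At most $2^{K-1}$ peaks, scalar action | Global optimum as noise vanishes; sharp |

## 2 Preliminaries

**SDE Inference.** Let $h=1/K$ and $\tau_k=kh$. Let $\lambda_k\in(0,\infty)$ be the noise level at time $\tau_{k-1}$, and put
$$\sigma_k^2=h\lambda_k,\qquad c_k=\frac{\lambda_k}{2(1-\tau_{k-1})}.$$
For a velocity $u$ and the linear path, the inner MDP of Su et al. (2026) is
$$X_k=m_k(X_{k-1})+\sigma_kz_k,\qquad m_k(x)=x+h\big[(1+c_k\tau_{k-1})u(x,\tau_{k-1})-c_kx\big]. \tag{2.1}$$
Here $X_0,z_1,\dots,z_K$ are independent standard Gaussians. Actions are scalar until Section 4.3.

Choosing the velocity is equivalent to choosing the means $m_k$. We constrain the means to $I=[-A,A]$ and write $\Pi$ for projection onto $I$.

**ODE Deployment.** Euler's method for the same velocity starts at $Y_0=X_0$. Solving (2.1) for $u$ gives
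$$Y_k=\frac{m_k(Y_{k-1})+c_k\tau_kY_{k-1}}{1+c_k\tau_{k-1}},\qquad\text{so}\qquad |Y_k-m_k(Y_{k-1})|\le c_k(A+|Y_{k-1}|). \tag{2.2}$$

**Value Functions.** For a reward $r:\mathbb R\to[0,1]$, let $J_{\rm SDE}=\mathbb E\,r(X_K)$ and $J_{\rm ODE}=\mathbb E\,r(Y_K)$. With $\varphi_\sigma$ the density of $\mathcal N(0,\sigma^2)$, define
$$V_K=r,\qquad Q_k=\varphi_{\sigma_k}*V_k,\qquad V_{k-1}=Q_k\circ m_k .$$
Then $J_{\rm SDE}=\mathbb E\,V_0(X_0)$. Local maximizers *on $I$* are taken relative to $I$ and may be endpoints.

## 3 Policy Optimization on the Inner MDP

### 3.1 Exact Statewise Updates

Superscripts count training iterations. Every step and state is updated simultaneously by $m_k^{n+1}=T_k^n\circ m_k^n$, using one of two rules.

**Trust Region (TR).** For a fixed $\delta>0$, let $T_k^n(y)$ be the largest maximizer of $Q_k^n$ on $I\cap[y-\delta\sigma_k,y+\delta\sigma_k]$. This maximizes the advantage subject to a KL divergence of at most $\delta^2/2$ from the previous policy at each state (Schulman et al., 2015).

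**Natural Policy Gradient (PG).** For a fixed $0<\delta\le1$, let
$$T_k^n(y)=\Pi\big(y+\delta\sigma_k^2(Q_k^n)'(y)\big).$$
This is the projected natural gradient (Kakade, 2001) for the likelihood of the whole chain.

From now on, $V_k$ and $Q_k$ denote limits as $n\to\infty$, and $m_k=\limsup_n m_k^n$. The trained SDE and ODE policies use these means. Lemma B.1 shows that the values converge, and that the means converge whenever $Q_k$ is nonconstant.

### 3.2 Peaks and Pruning

**Definition 3.1 (Peak Count).** For $f:\mathbb R\to\mathbb R$, let $N(f)$ be the supremum of all $n\ge1$ for which there are points $x_1<y_1<x_2<\dots<y_{n-1}<x_n$ with $f(x_i)>f(y_i)<f(x_{i+1})$ for every $i<n$.

**Definition 3.2 (Pruning Depth).** Suppose $r$ has a finite nonempty set $S_1$ of local maximizers, with distinct heights. Let $S_{j+1}$ consist of the members of $S_j$ that are higher than each of their neighbors in $S_j$. An end member has one neighbor, and a lone member survives. The *pruning depth* is
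$$H(r)=\min\{j:|S_j|=1\}.$$

For example, the peak heights
$$(0.6,\,0.1,\,0.4,\,0.2,\,0.9)\ \to\ (0.6,\,0.4,\,0.9)\ \to\ (0.6,\,0.9)\ \to\ (0.9)$$
have depth $4$. The same heights in increasing order have depth $2$.

## 4 Theoretical Analysis

Throughout, $\ell=\lceil\log_2M\rceil+1$. A *step function with $n$ pieces* is constant on each of $n$ intervals that partition $\mathbb R$.

### 4.1 Halving at Every Noise Level

**Theorem 4.1 (Each Step Halves the Peaks).** Let $N(r)\le M$, and let the initial means $m_k^0:\mathbb R\to I$ be nondecreasing. For any positive noise levels, TR stops changing the policy after at most $\sum_k\big(1+4A/(\delta\sigma_k)\big)$ iterations. The final policy has the following properties.

1. For $1\le j\le K$, the value $V_{K-j}$ is a step function with at most $\lceil M/2^{j-1}\rceil$ pieces.
2. If $K\ge\ell$, then $V_0$ is constant and $J_{\rm SDE}\ge\max_{y\in I}Q^0_{K-\ell+1}(y)$.
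3. Suppose $K\ge\ell$, $r$ is $G$-Lipschitz, and each $m_k^0$ is $(1+L/K)$-Lipschitz. Then every $x^\star\in m_K^0\circ\dots\circ m^0_{K-\ell+2}(I)$ satisfies
$$J_{\rm SDE}\ \ge\ r(x^\star)-Ge^L\sum_{k>K-\ell}\sigma_k .$$
For $\ell=1$ the composition is the identity.

*Proof.* See Appendix B. ∎

The initial means are nondecreasing if they are clipped Euler steps of an $L$-Lipschitz drift and $K\ge L$. Part 2 says that training does at least as well as an oracle that places the chain at its best position $\ell$ steps before the end and then follows the initial policy. The probability of reaching that position before training does not enter.

**Remark 4.1 (Size of the Error).** For the schedule $\lambda_t=a(1-t)$ of Su et al. (2026), the error in part 3 is at most $Ge^L\sqrt a\,\ell^{3/2}/K$. On a tent-shaped reward with $G\sigma_K\le1$, the last step's noise already costs every policy a constant times $G\sigma_K=G\sqrt a/K$. So the bound for $M$ peaks exceeds the unavoidable error by a factor $O(e^L\ell^{3/2})$.

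### 4.2 The Exact Law and ODE Deployment

We now determine which peaks survive. We make two assumptions.

- **(R)** The reward is $C^2$ with finitely many critical points, all nondegenerate. The first and last are local maxima, and the $M$ local maxima have distinct heights.
- **(U)** The initial velocity $u$ is Lipschitz in $x$, and its Euler maps $e_k(x)=x+hu(x,\tau_{k-1})$ have slopes bounded below by a positive constant. For a point $p$, define its backward orbit by $p^{(K)}=p$ and $p^{(k-1)}=e_k^{-1}(p^{(k)})$. The bound $A$ is large enough that $|p^{(k)}|<A$ for all $p\in S_1$ and all $k$.

The initial means are those of (2.1), projected onto $I$. Assumption (U) requires no pretraining, and it allows $u=0$.

**Theorem 4.2 (Surviving Peaks).** Assume (R) and (U). Let $\lambda_k=a\bar\lambda_k$ for fixed $\bar\lambda_k>0$, and train to the limit by TR or PG. For all small $a$, there is a random peak $P_a\in S_K$, determined by $X_0$, such that as $a\to0$,
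$$X_K-P_a\to0\quad\text{and}\quad Y_K-P_a\to0\quad\text{in probability}.$$
Moreover, $\liminf_{a\to0}\Pr(P_a=p)>0$ for every $p\in S_K$.

**Corollary 4.3 (Necessary and Sufficient Number of Steps).** In this setting, let $J$ be either $J_{\rm SDE}$ or $J_{\rm ODE}$.

1. $J\to\max r$ if and only if $K\ge H(r)$.
2. This condition holds whenever $M\le2^{K-1}$.
3. For every $K$, every initial velocity as in (U), and every $\varepsilon>0$, there is a reward satisfying (R) with $2^{K-1}+1$ peaks and $\max r=1$ such that $\limsup_{a\to0}J\le\varepsilon$ for all large $A$.

*Proof.* Appendix C proves both statements. ∎

**Remark 4.2 (Interpretation).** Four steps resolve every such reward with eight peaks, and ten steps resolve 512. The surviving set does not depend on the widths of the peaks, the depths of the valleys, the shape of the schedule, or the initial velocity. Transfer to the ODE needs no bound on the flow-matching error, and the trained velocity may be discontinuous.

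### 4.3 Vector Actions and the Composite MDP

Suppose $r(x)=\frac1d\sum_i r_i(x_i)$, the initial velocity acts coordinatewise, and the means lie in $I^d$. Then PG with isotropic noise decouples, and Theorem 4.2 applies to each coordinate. In that case $\ell$ steps resolve $M^d$ local maxima.

For nonseparable rewards we change the noise. Let $r:I^d\to[0,1]$ be continuous, and extend it to $\mathbb R^d$ by clipping. Split $K=d\ell$ steps into $d$ windows of length $\ell$. Each step of window $i$ replaces only coordinate $i$, by $m_k(x)+s_iz_k$, with initial mean $m_k^0(x)=\Pi(x_i)$. Train the windows from last to first, each by TR until it stops.

**Theorem 4.4 (Logarithmic Depth per Coordinate).** Suppose that for every $0\le i<d$ and $x\in I^i$, the function $r(x,\cdot)$ has at most $M$ local maximizers on $I^{d-i}$. Fix $\delta,\varepsilon>0$. If each $s_i>0$ is sufficiently small given $s_1,\dots,s_{i-1}$, then the trained chain satisfies $V_0\ge\max r-\varepsilon$ everywhere.

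Finally, consider an environment MDP with rewards in $[0,1]$, discount $\gamma<1$, and a scalar action clipped to $I$. In each round, evaluate the current policy $\pi_t$. At each environment state $o$, restart the chain from $m_k^0=\Pi$ and train it by TR on the reward $Q_{\rm env}^{\pi_t}(o,\cdot)$. Call the result $\pi_{t+1}$.

**Corollary 4.5 (Composite MDP).** If all these rewards are $G$-Lipschitz with at most $M$ peaks, and $K\ge\ell$, then
$$\|V^\star_{\rm env}-V_{\rm env}^{\pi_t}\|_\infty\le\frac{\gamma^t}{1-\gamma}+\frac{G}{(1-\gamma)^2}\sum_{k>K-\ell}\sigma_k .$$

*Proof.* Appendix D proves both statements. ∎

## 5 Discussion and Conclusion

The steps of the inner MDP act as a hierarchy of local searches. Each step optimizes over the outcomes of the steps after it, even when all are trained together. For scalar actions at small noise, this gives an exact account of which modes RL discards and which traps it escapes.

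The results have three limits.

- **Exact updates.** The signal across a plateau can be exponentially small in $1/a$. We bound the number of inference steps and claim no sample complexity.
- **Unrestricted means.** A shared neural network couples different states and may follow a different law.
- **Isotropic noise in higher dimension.** Gaussian smoothing can create peaks when $d\ge2$ (Lifshitz and Pizer, 1990). Theorem 4.4 avoids this by using coordinatewise noise. We have no exact law for isotropic noise and nonseparable rewards.

# Appendix

## A Related Works

**RL for Flow and Diffusion Policies.** The denoising MDP goes back to Fan and Lee (2023) and Black et al. (2023). Ren et al. (2024) compose it with an environment. We use the formulation of Su et al. (2026). Vu et al. (2026) study the expressivity and statistical cost of diffusion policies. In our setting one step is already expressive enough, so the benefit of depth lies entirely in optimization.

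**Global Guarantees for Policy Gradient.** Bhandari and Russo (2024) obtain global optimality from closure under policy improvement and a benign one-step problem. Zhou and Lu (2023) assume a Hamiltonian that is strongly concave in the control. The closest discrete-time result is due to Han et al. (2024). They allow nonconcave rewards in any dimension, and choose a KL penalty large enough to make each Bellman step strongly concave. All three conditions exclude bad one-step optima. We allow such optima and determine how the chain eliminates them. To our knowledge, no earlier result gives a necessary and sufficient number of steps for a given reward.

**Smoothing and Local Search.** That Gaussian convolution creates no peaks on the line is classical (Karlin, 1968; Silverman, 1981). Graduated optimization uses large initial noise and assumptions linking the smoothed objectives (Hazan et al., 2016). Our noise can be arbitrarily small. The staircase produced by local optimization underlies basin hopping (Wales and Doye, 1997). Boyan and Moore (2000) propose climbing the value function of a local search. The inner MDP carries out this idea recursively without being designed to.

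**Pruning.** Halving by comparison with neighbors is familiar from leader election (Franklin, 1982). Apart from the convention at the two ends, Definition 3.2 is Horton pruning of a level-set tree (Zaliapin and Kovchegov, 2012). Thus $H(r)$ is a variant of the Horton–Strahler number. Our contribution is that policy optimization on the inner MDP performs this pruning.

## B Proof of Theorem 4.1

### B.1 Preliminaries

**Lemma B.1 (Order, Ascent and Convergence).** Under either rule:

1. $T_k^n$ is nondecreasing and moves each point by at most $\delta\sigma_k$.
2. $V_k^n$ and $Q_k^n$ are nondecreasing in $n$. Moreover, $Q_k^n\to Q_k=\varphi_{\sigma_k}*V_k$ in $C^2(I)$, and $V_{k-1}=Q_k\circ m_k$.
3. TR stops within the number of iterations stated in Theorem 4.1. Each $m_k(x)$ is then a local maximizer of $Q_k$ on $I$.
4. The PG map before projection is strictly increasing. If $Q_k$ is nonconstant, then $m_k^n(x)$ converges to a zero of $Q_k'$ or to an endpoint that is a local maximizer on $I$.

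*Proof.* Drop the indices and put $\rho=\delta\sigma$.

*Part 1.* For TR, suppose $y<y'$ and $T(y)>T(y')$. Both images then lie in both windows, so they have equal $Q$-values. This contradicts the choice of $T(y')$ as the largest maximizer.

For PG, $0\le V\le1$ gives
$$|Q'|\le\frac1\sigma,\qquad |Q''|\le\frac{\mathbb E|z^2-1|}{2\sigma^2}\le\frac1{2\sigma^2}.$$
So $y\mapsto y+\delta\sigma^2Q'(y)$ is strictly increasing and moves points by at most $\rho$. Projection preserves weak order and the bound on the move.

*Part 2.* TR satisfies $Q(Ty)\ge Q(y)$ by definition. For PG, projection gives $Q'(y)(Ty-y)\ge|Ty-y|^2/(\delta\sigma^2)$. Taylor's formula then gives
$$Q(Ty)-Q(y)\ge\frac{|Ty-y|^2}{2\sigma^2}. \tag{B.1}$$
If $V_k^{n+1}\ge V_k^n$, then $Q_k^{n+1}\ge Q_k^n$, and hence
$$V_{k-1}^{n+1}\ge Q_k^n\circ m_k^{n+1}\ge V_{k-1}^n.$$
Backward induction from $V_K^n=r$ proves monotonicity. Dominated convergence gives convergence in $C^2(I)$. Passing to a subsequence along which $m_k^n(x)\to m_k(x)$ gives $V_{k-1}(x)=Q_k(m_k(x))$.

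*Part 3.* Suppose the steps after $k$ have stopped, so that $T=T_k^n$ no longer changes. Each orbit $y_{i+1}=T(y_i)$ is monotone by part 1.

If $|y_{i+2}-y_i|\le\rho$, then $y_{i+1}$ and $y_{i+2}$ both lie in the windows of $y_i$ and of $y_{i+1}$. They have equal values, and the tie-breaking rule makes them equal. Until it stops, an orbit therefore advances by more than $\rho$ every two iterations. It stops within $1+4A/\rho$ iterations, at a maximizer of its own window. Sum over $k=K,\dots,1$.

*Part 4.* Strict monotonicity was shown in part 1. By (B.1) and part 2, the increments of $m_k^n(x)$ are square summable. Every limit point is thus a fixed point of the limiting update. Such a point is a zero of $Q_k'$ or an endpoint where the derivative points outward. Since $Q_k$ is nonconstant and analytic, there are finitely many of these in $I$. A bounded sequence with vanishing increments and finitely many limit points converges. ∎

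Part 1 of the next lemma is the classical variation-diminishing property. We include a short proof.

**Lemma B.2 (Counting Peaks).** Let $f$ be bounded with $N(f)<\infty$.

1. $\varphi_\sigma*f$ is constant or has at most $N(f)$ local maximizers on $I$.
2. If $f$ is a step function with $n$ pieces, then $N(f)\le\lceil n/2\rceil$.

*Proof.* Define $N$ for sequences as for functions. A sequence has $N\ge n$ exactly when its consecutive differences $d_i$ contain the sign pattern $(-,+)$, repeated $n-1$ times, as a subsequence.

Averaging adjacent terms replaces $d_i$ by $(d_i+d_{i+1})/2$. Given an alternating pattern in the new differences, choose for each entry an old difference, $d_i$ or $d_{i+1}$, with the same sign. The chosen indices are nondecreasing, and consecutive ones differ because their signs differ. So averaging does not increase $N$.

Sample $f$ on the lattice of spacing $2\sigma/\sqrt n$ and average $n$ times, with $n$ even, recentering the result. Since $N(f)<\infty$, all one-sided limits of $f$ exist, so $f$ has countably many discontinuities. By the central limit theorem, the averaged values converge to $\varphi_\sigma*f(y)$ along lattice points tending to $y$. Finitely many strict inequalities in the limit also hold for large $n$. Hence $N(\varphi_\sigma*f)\le N(f)$.

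A nonconstant analytic function has finitely many local maximizers on $I$, all strict. Between two consecutive ones it takes a value below both. This proves part 1.

For part 2, the $2N(f)-1$ points in Definition 3.1 lie in distinct pieces. ∎

### B.2 Main Proof of Theorem 4.1

Lemma B.1 gives termination and shows that every $m_k$ is nondecreasing.

Suppose $N(V_k)\le n$. By Lemma B.2, $Q_k$ is constant or has at most $n$ local maximizers on $I$. In the second case, $m_k$ takes values among them, and its level sets are intervals. In both cases,
$$V_{k-1}\text{ is a step function with at most }n\text{ pieces},\qquad N(V_{k-1})\le\lceil n/2\rceil. \tag{B.2}$$
Iterating from $N(V_K)\le M$ proves part 1.

Let $k=K-\ell+1$. Then $N(V_k)=1$, so every local maximizer of $Q_k$ on $I$ is global. Therefore
$$V_{k-1}\equiv\max_IQ_k\ge\max_IQ_k^0 .$$
All earlier values equal this constant, which proves part 2.

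For part 3, choose $y\in I$ whose image under the last $\ell-1$ initial means is $x^\star$. Run the initial chain from mean $y$ at step $k$. The Lipschitz bounds give
$$|X_K-x^\star|\le e^L\sum_{i\ge k}\sigma_i|z_i|.$$
So $Q_k^0(y)\ge r(x^\star)-Ge^L\sum_{i\ge k}\sigma_i$, and part 2 applies. ∎

## C Proof of Theorem 4.2

### C.1 Preliminaries

Let $S_0$ be the set of all critical points of $r$. Between two consecutive members of $S_j$, call the lowest member of $S_{j-1}$ their *wall*. It exists and is lower than both.

For $j\ge2$ and $p\in S_j$, consider the members of $S_{j-1}$ between the walls of $p$, including the walls. On a side without a wall, include all members on that side. Then
$$p\text{ is strictly the highest of these members.} \tag{C.1}$$
Indeed, the highest one is not a wall. It therefore beats its neighbors and belongs to $S_j$, so it is $p$.

All limits below are as $a\to0$.

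**Lemma C.1 (One Round of Pruning per Step).** Let $1\le j\le\min\{K,H(r)\}$ and $k=K-j+1$. For small $a$, there are points $y_{k,p}\in I$, strictly increasing in $p\in S_j$, such that:

1. Outside a finite set, $m_k$ takes values in $\{y_{k,p}:p\in S_j\}$. There are no exceptions if $|S_j|=1$.
2. $m_k=y_{k,p}$ on a neighborhood of $p^{(k-1)}$ that does not depend on $a$.
3. $Q_k(y_{k,p})\to r(p)$.
4. If $j=1$, then $y_{K,p}\to p$. If $j>1$, then $\Pr[m_{k+1}(y_{k,p}+\sigma_kz)=y_{k+1,p}]\to1$.

*Proof.* We use induction on $j$. The points $w^{(k)}$, for the walls $w$ of $S_j$, cut $I$ into closed cells $C_p$ with $p^{(k)}$ in the interior of $C_p$.

**Step 1: The final landscape.** We prove parts 3 and 4 together with the following facts.

- (a) For $q\in S_{j-1}$, we have $Q_k(y)\to r(q)$ as $(y,a)\to(q^{(k)},0)$.
- (b) The local maximizers of $Q_k$ on $I$ consist of one point $y_{k,p}$ in each cell, and none is a wall point.
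- (c) All zeros of $Q_k'$ in $I$ are simple and interior.

For $j=1$, all these claims follow from (R) and the convergence $Q_K\to r$ in $C^2(I)$.

Let $j>1$, so that $|S_{j-1}|\ge2$. By induction and monotonicity of $m_{k+1}$, the function $V_k$ agrees outside a finite set with a step function having one piece for each $q\in S_{j-1}$. That piece contains a fixed neighborhood of $q^{(k)}$ and has height $r(q)+o(1)$. This proves (a).

The heights $r(q)$ are distinct, so for small $a$ this step function has peak count $|S_j|$. By Lemma B.2, $Q_k$ has at most $|S_j|$ local maximizers on $I$. By (a), a maximizer $y_{k,p}$ of $Q_k$ over $C_p$ is not a wall point, so it is a local maximizer on $I$. This proves (b).

Write $b_i$ and $\Delta_i$ for the ordered jump locations and the jump sizes of the step function. Then
$$Q_k'(y)=\sum_i\Delta_i\varphi_{\sigma_k}(y-b_i).$$
Up to a positive factor, this is an exponential sum whose coefficients have the signs of the $\Delta_i$. Descartes' rule for exponential sums states that the number of real zeros, counted with multiplicity, is at most the number $s$ of sign changes in these coefficients (Pólya and Szegő, 1976, Part V).

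By (a) and the mean value theorem, $Q_k'$ takes the sign of $\Delta_i$ somewhere between the two orbit points $q^{(k)}$ adjacent to $b_i$. It therefore has at least $s$ distinct zeros in $(-A,A)$. This proves (c).

With probability tending to one, $y_{k,p}+\sigma_kz$ lies in a piece indexed by one of the members in (C.1). This is because each wall piece contains a fixed neighborhood of its wall point. On the other hand,
$$\mathbb E\,V_k(y_{k,p}+\sigma_kz)=Q_k(y_{k,p})\ge Q_k(p^{(k)})=r(p)-o(1).$$
By (C.1), the piece of $p$ must have probability tending to one. Parts 3 and 4 follow.

**Step 2: Walls are never crossed from near a peak.** Fix $p\in S_j$. Choose $\varepsilon>0$ with $r(w)<r(p)-2\varepsilon$ for each wall $w$ of $p$.

Before projection, the initial means converge locally uniformly to the Euler maps, and they are strictly increasing for small $a$. Hence there is a fixed neighborhood $U$ of $p^{(k-1)}$ such that, for small $a$,
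$$m_k^0(U)\subset C_p,\qquad V_{k-1}^0\ge r(p)-\varepsilon\ \text{ on }U.$$
For $x\in U$ and every iteration $n$, Lemma B.1 gives
$$Q_k(m_k^n(x))\ge Q_k^n(m_k^n(x))=V^n_{k-1}(x)\ge r(p)-\varepsilon. \tag{C.2}$$
Thus the final landscape constrains the whole training trajectory.

By (a), $Q_k<r(p)-\varepsilon$ within distance $\delta\sigma_k$ of the wall points of $C_p$. An update moves by at most this distance, so $m_k^n(x)$ stays in $C_p$. Under TR its limit is a local maximizer, and hence equals $y_{k,p}$.

Under PG, Lemma B.1 and (c) show that the limit is $y_{k,p}$ or an interior local minimizer. Such a minimizer in $C_p$ is the only critical point strictly between $y_{k,p}$ and an adjacent local maximizer. Its value is therefore at most the value at the intervening wall point, and (C.2) excludes it. This proves part 2.

**Step 3: Exceptional states.** Under TR, part 1 follows from (b). Under PG, it remains to show that each interior local minimizer $b$ attracts at most one state.

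Suppose the trajectories of two states $x<x'$ both tend to $b$. By Step 2, some trajectories tend to local maximizers on either side of $b$. Updates preserve order, and trajectories that meet stay together. So the trajectories of $x$ and $x'$ lie strictly between those two at every iteration.

In particular, they never touch $\pm A$, and projection never acts on them. Since the unprojected maps are strictly increasing, they remain distinct. By (c), $(Q_k^n)''>0$ on a fixed neighborhood of $b$ for all large $n$. Their distance is then eventually nondecreasing, a contradiction.

If $|S_j|=1$, there is no interior local minimizer, since it would separate two local maximizers on $I$. ∎

### C.2 Main Proof of Theorem 4.2

Let $k_0=K-\min\{K,H(r)\}+1$.

If $K\le H(r)$, then $k_0=1$. Define $P_a$ by $m_1(X_0)=y_{1,P_a}$. By parts 1 and 2 of Lemma C.1, it is defined almost surely and takes each value in $S_K$ with probability bounded away from zero.

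If $K>H(r)$, let $P_a$ be the single member of $S_K$. Then $m_{k_0}\equiv y_{k_0,P_a}$, whatever the earlier steps do.

**SDE.** By part 4 and a union bound, the mean at every step $k\ge k_0$ is $y_{k,P_a}$ with probability tending to one. Hence $X_K-P_a\to0$ in probability.

**ODE.** For $k_0\le k<K$ and $p\in S_K$, the set $\{x:m_{k+1}(x)=y_{k+1,p}\}$ is an interval. Its probability under $\mathcal N(y_{k,p},\sigma_k^2)$ tends to one. For small $a$, it therefore contains $[y_{k,p}-\sigma_k,\,y_{k,p}+\sigma_k]$.

On the event $|X_0|\le a^{-1/4}$, inequality (2.2) gives
$$|Y_k-m_k(Y_{k-1})|=O(a^{3/4})\quad\text{for all }k.$$
This is smaller than $\sigma_k$, which has order $a^{1/2}$. By induction, $m_k(Y_{k-1})=y_{k,P_a}$ for all $k\ge k_0$. The event has probability tending to one, so $Y_K-P_a\to0$ in probability. ∎

### C.3 Proof of Corollary 4.3

Theorem 4.2 gives $J=\mathbb E\,r(P_a)+o(1)$. The highest peak belongs to every $S_j$, and every other member is strictly lower. This proves part 1.

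Neighbors cannot both survive, so $|S_{j+1}|\le\lceil|S_j|/2\rceil$. This proves part 2.

For part 3, take peaks $p_0<\dots<p_{2^{K-1}}$. Give the last one height $1$. Give the others distinct heights below $\varepsilon/2$, so that an index divisible by a higher power of two gets a greater height, with index $0$ the highest among them. Interpolate to a reward satisfying (R).

For $j\le K$, the set $S_j$ consists of the peaks whose indices are divisible by $2^{j-1}$. Hence $S_K=\{p_0,p_{2^{K-1}}\}$.

Place the peaks far enough to the right that $\Pr(X_0\le p_0^{(0)})\ge1-\varepsilon/2$. On that event, monotonicity of $m_1$ and part 2 of Lemma C.1 give $P_a=p_0$. Therefore $\limsup J\le\varepsilon$. ∎

## D Proofs of Theorem 4.4 and Corollary 4.5

### D.1 Preliminaries

Define
$$g_i(x_1,\dots,x_i)=\max_{x'\in I^{d-i}}r(x_1,\dots,x_i,x'),$$
extended by clipping. Then $g_d=r$ and $g_0=\max r$. Each $g_i$ inherits the modulus of continuity $\omega$ of $r$.

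Fix $x\in I^{i-1}$. A local maximizer of $g_i(x,\cdot)$ on $I$, completed by a maximizing $x'$, is a local maximizer of $r(x,\cdot)$. So $g_i(x,\cdot)$ has at most $M$ local maximizers on $I$. In particular, it is nonconstant and has peak count at most $M$.

Gaussian convolution is injective on bounded continuous functions. By Lemma B.2, $F_x=\varphi_{s_i}*g_i(x,\cdot)$ therefore has at most $M$ local maximizers on $I$.

**Lemma D.1 (Stability of the Count).** Fix $s_i>0$ and put $\rho=\delta s_i$. There is $\eta_i>0$ with the following property. If $Q\in C(I)$ and $\|Q-F_x\|_{C(I)}\le\eta_i$ for some $x\in I^{i-1}$, then the TR fixed points of $Q$ are covered by $M$ intervals of length $\rho$.

*Proof.* Otherwise, compactness gives counterexamples $Q_n$ that converge uniformly to some $F_x$. Each has a fixed point $y_n$ at distance at least $\rho/2$ from all local maximizers of $F_x$. A limit point $y$ of $(y_n)$ maximizes $F_x$ on $I\cap(y-\rho,y+\rho)$. It is thus a local maximizer, a contradiction. ∎

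### D.2 Main Proof of Theorem 4.4

Put $\vartheta(s)=\mathbb E\,\omega\big(s\sum_{l=1}^{\ell}|z_l|\big)$, which tends to zero with $s$. Choose $s_1,s_2,\dots,s_d$ in this order, small enough that
$$\vartheta(s_i)\le\frac1d\min\{\varepsilon,\eta_1,\dots,\eta_{i-1}\}.$$
Let $\varepsilon_i=\sum_{l>i}\vartheta(s_l)$. Then $\varepsilon_0\le\varepsilon$, and $\varepsilon_i\le\eta_i$ for $i\ge1$. We show by backward induction that
$$g_i-\varepsilon_i\le V_{i\ell}\le g_i .$$
The upper bound holds because later windows do not change the first $i$ coordinates. The lower bound holds for $i=d$.

Assume it for $i$. Freeze every coordinate except the $i$th. Window $i$ is then a scalar chain with the fixed reward $V_{i\ell}$, and Lemma B.1 applies.

Lemma D.1 applies to $Q_{i\ell}$, because $\varepsilon_i\le\eta_i$. Two fixed points within distance $\rho$ have equal values. Since $m_{i\ell}$ is nondecreasing in coordinate $i$, the value $V_{i\ell-1}$ is a step function with at most $M$ pieces in that coordinate.

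Let $k=(i-1)\ell+1$. Iterating (B.2) gives
$$V_{(i-1)\ell}=\max_IQ_k\ge\max_IQ_k^0,$$
where the superscript refers to the start of this window's training. For $\ell=1$ the same equality holds: all fixed points have one value, and the largest global maximizer is a fixed point.

Started from mean $y\in I$, the untrained window ends within distance $s_i\sum_{l\le\ell}|z_l|$ of $y$. Choosing $y$ to maximize $g_i$ in its last argument gives
$$V_{(i-1)\ell}\ge g_{i-1}-\varepsilon_i-\vartheta(s_i)=g_{i-1}-\varepsilon_{i-1}.$$
The case $i=0$ is the theorem. ∎

### D.3 Proof of Corollary 4.5

Put $\varepsilon=G\sum_{k>K-\ell}\sigma_k$ and $W_t=V_{\rm env}^{\pi_t}$. Let $\mathcal B$ be the Bellman optimality operator, and let $\mathcal B_\pi$ be the evaluation operator of $\pi$. TR is invariant under positive rescaling of the reward, so Theorem 4.1 with $L=0$ gives
$$\mathcal B_{\pi_{t+1}}W_t\ge\mathcal BW_t-\varepsilon\ge W_t-\varepsilon .$$
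The rest is the standard argument for approximate policy iteration. Iterating $\mathcal B_{\pi_{t+1}}$ gives $W_{t+1}\ge W_t-\varepsilon/(1-\gamma)$. Applying it once more gives $W_{t+1}\ge\mathcal BW_t-\varepsilon/(1-\gamma)$. Hence
$$\|V^\star_{\rm env}-W_{t+1}\|_\infty\le\gamma\|V^\star_{\rm env}-W_t\|_\infty+\frac{\varepsilon}{1-\gamma}.$$
Summing the geometric series proves the claim. ∎
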